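# A Sharp Dimension Limit for the Overfitting Resistance of Sequential Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential model averaging (SMA) is meant to resist overfitting by giving almost all weight to the null model once no signal remains. We determine how many predictors this mechanism tolerates when they are i.i.d. sub-Gaussian and the response is independent sub-Gaussian noise. If $\kappa>0$ is the absolute product of the two skewnesses, the limit is $\log p=\{n\log^2n/(2\kappa^2)\}^{1/3}$. At any smaller multiple of this value, the null weight tends to one uniformly over all steps. At any larger multiple, it tends to zero until almost all of the noise has been fitted. Each such step removes twice as much residual sum of squares as the best univariate regression, yet the coefficient vector tends to zero. The same transition of the weights occurs in an example with normal errors. Without skewness, resistance holds for $\log p\le n^\alpha$ with $\alpha<1/2$. An example shows that this exponent is also sharp: beyond it, every local minimizer of the extended BIC can fit most of the noise.

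*Key words and phrases:* Extended BIC, overfitting, phase transition, sequential model averaging, spurious correlation.

## 1. Introduction

Greedy regression methods keep reducing the residual sum of squares (RSS) after the signal is exhausted. Forward regression is therefore usually paired with the extended Bayesian information criterion (BIC), which charges $\log n+2\log p$ per variable (Chen and Chen (2008); Wang (2009)). Lan et al. (2018) built this penalty into the iteration itself. Their SMA algorithm repeatedly fits the residual by a BIC-weighted average of the null model and the $p$ univariate regressions.

Their Theorem 4 states that the null weight tends to one at any step where all squared population correlations are $O(n^{-1})$. It allows sub-Gaussian variables and $\log p\le\nu n^\alpha$ for any $\alpha<1$.

The closest earlier work concerns the largest spurious correlation. Fan, Guo and Hao (2012) and Cai and Jiang (2012) studied it for Gaussian data. Shao and Zhou (2014) showed that skewness shifts the limit law of the largest sample correlation once $\log p$ reaches order $n^{1/3}$. The skewness correction used below is the analogue of theirs. Fan, Shao and Zhou (2018) treated the best $s$ predictors when $s\log(pn)=o(n^{1/7})$. Sums of exponential weights were studied by Ben Arous, Bogachev and Molchanov (2005) and, for Bayes factors, by Yang and Womack (2019). These results do not follow a residual that depends on every predictor through polynomially many updates. Su, Li and Liu (2026) study boosting at interpolation, where BIC weights play no part.

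We follow the SMA path and find the exact range in which the null weight does its job. Within that range we strengthen the conclusion of Lan et al. (2018) from one step to all steps at once. We also show that their Theorem 4 fails as stated for every $\alpha>1/3$.

The threshold is not the one at which a spurious predictor first beats the null model. Just above it, BIC still prefers the null model to every univariate model, while SMA fits nearly all of the noise.

Section 2 gives the main results, Section 3 gives three examples, and Section 4 discusses limitations. Complete proofs are in the supplementary materials at the end.

## 2. Limits of Overfitting Resistance

### 2.1. The algorithm and conditions

Let $\mathbb Y\in\mathbb R^n$ be the response, and let $\mathbb X_1,\dots,\mathbb X_p$ be the columns of the design $\mathbb X=(X_{ij})$. Start from $\mathbb Y_1=\mathbb Y$. At step $k$, put $\hat\rho_{kj}=\mathbb X_j^\top\mathbb Y_k/(\|\mathbb X_j\|\|\mathbb Y_k\|)$ and $\hat\rho_{k(1)}^2=\max_j\hat\rho_{kj}^2$. The criterion
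$$\mathrm{BIC}_{\mathcal M}=n\log \mathrm{RSS}_{\mathcal M}+|\mathcal M|(\log n+2\log p)\tag{2.1}$$
gives the weights
$$\hat w_{k0}=\frac N{D_k},\qquad \hat w_{kj}=\frac{(1-\hat\rho_{kj}^2)^{-n/2}}{D_k},\qquad D_k=N+\sum_{j=1}^p(1-\hat\rho_{kj}^2)^{-n/2},$$
where $N=\sqrt n\,p$. SMA sets $\hat\beta^{(k)}_j=\hat w_{kj}\mathbb X_j^\top\mathbb Y_k/\|\mathbb X_j\|^2$ and $\mathbb Y_{k+1}=\mathbb Y_k-\mathbb X\hat\beta^{(k)}$. Its estimator after $K$ steps is $\hat\beta^K=\sum_{k\le K}\hat\beta^{(k)}$.

We use two conditions.

(A1) The $X_{ij}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.

(A2) The $Y_i$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one, and are independent of $\mathbb X$.

Thus every population correlation is zero, and any reduction of the RSS is overfitting. Write $\kappa=|E(X_{11}^3)E(Y_1^3)|$ and $\rho=(2\log p/n)^{1/2}$, and define
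$$\Omega_n=\frac1{\sqrt{2\pi}}\int_{-\rho}^{\rho}e^{n\kappa s^3/6}\,ds,\qquad \ell_n=\Big(\frac{n\log^2n}{2\kappa^2}\Big)^{1/3},\qquad K_n=\Big\lfloor\frac{\theta n\log n}{4\log p}\Big\rfloor .$$
Here $\theta>0$ is a constant, and $\ell_n$ is used only when $\kappa>0$.

### 2.2. The null weight along the path

**Theorem 1.** *Assume* (A1), (A2), *and $n^{1/3}\le\log p\le n^\alpha$ with $\alpha<2/5$. Fix $0<\theta<1-5\alpha/2$. Then the following hold uniformly in $1\le k\le K_n$.*

(a) $(1-\hat w_{k0})/\hat w_{k0}=\{1+o_p(1)\}\Omega_n$.

(b) *If $\kappa>0$ and $\log p/n^{1/3}\to\infty$, then $\hat\rho^2_{k(1)}=\{1+o_p(1)\}\rho^2$ and*
$$\frac{\|\mathbb Y_k\|^2-\|\mathbb Y_{k+1}\|^2}{\|\mathbb Y_k\|^2}=\{2+o_p(1)\}(1-\hat w_{k0})\hat\rho_{k(1)}^2 .$$

(c) $\|\hat\beta^k\|=o_p(1)$.

**Remark 1.** Theorem 4 of Lan et al. (2018) bounds the ratio in (b) by $2(1-\hat w_{k0})\hat\rho^2_{k(1)}$. Part (b) shows that the constant 2 cannot be lowered. When $\hat w_{k0}\to_p0$, the reduction is twice the ceiling suggested in their Remark 3.

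### 2.3. Resistance at every step

**Theorem 2.** *Under* (A1) *and* (A2), *$\inf_{k\ge1}\hat w_{k0}\to_p1$ in each of the following cases.*

(a) *$\kappa>0$ and $\limsup\log p/\ell_n<1$.*

(b) *$\log p\le n^\alpha$ with $\alpha<1/2$, and the penalty per variable in* (2.1) *is increased by $\kappa(2\log p)^{3/2}/(3\sqrt n)$. For $\kappa=0$ this is the original algorithm.*

### 2.4. The sharp threshold

**Corollary 1.** *Assume* (A1), (A2), *$\kappa>0$, and $\log p/\ell_n\to\tau\in(0,\infty)$. Fix $0<\theta<1/6$.*

(i) *If $\tau<1$, then $\inf_{k\ge1}\hat w_{k0}\to_p1$ and $\|\mathbb Y_{K_n+1}\|^2/\|\mathbb Y\|^2\to_p1$.*

(ii) *If $\tau>1$, then $\max_{k\le K_n}\hat w_{k0}\to_p0$ and $\|\mathbb Y_{K_n+1}\|^2/\|\mathbb Y\|^2=n^{-\theta+o_p(1)}$.*

(iii) *If $\tau<(3/2)^{2/3}$, then $\max_{j\ge1}\hat w_{1j}/\hat w_{10}\to_p0$.*

**Remark 2.** Suppose $1<\tau<(3/2)^{2/3}$, and stop forward regression when (2.1) first fails to decrease. By (iii), it selects nothing with probability tending to one. By (ii), SMA keeps its null weight near zero until its in-sample $R^2$ is near one.

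## 3. Examples

Lan et al. (2018) introduce their model with normal errors. The first example shows that this assumption does not prevent the transition.

**Example 1.** Let $W$ be a standardized sub-Gaussian variable with $EW^3\ne0$. Let $Z_0,\dots,Z_n$ be standard normal, with all these variables independent. Put $\bar Z=n^{-1}\sum_{j=1}^nZ_j$ and
$$Y=(W+Z_0)/\sqrt2,\qquad X_j=Z_j-\bar Z+W/\sqrt n\quad(j\le n).$$
Draw the other $p-n$ predictors independently from a skewed law as in (A1). Take $n$ independent copies of $(Y,X)$.

The predictors are uniformly sub-Gaussian with identity covariance. Moreover, $Y=(2n)^{-1/2}\sum_{j\le n}X_j+Z_0/\sqrt2$, so the error is normal and independent of the predictors. Every squared marginal correlation is at most $1/(2n)$. Hence, for $\log p\sim2\ell_n$, all hypotheses of their Theorem 4 hold at $k=1$ with any $\alpha>1/3$.

**Example 2.** Let $\mathbb Y=\mathbb X\beta_0+\varepsilon$, where $\mathbb X$ satisfies (A1) and $\varepsilon$ satisfies (A2). Suppose $\beta_0$ has $d$ fixed nonzero entries with distinct absolute values. Compute $\kappa$ from the error law, and assume that it is positive.

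**Proposition 1.** *Parts* (i) *and* (ii) *of Corollary 1 hold in Example 1. They hold in Example 2 when steps are counted from $d+1$ and $\mathbb Y_{d+1}$ replaces $\mathbb Y$.*

The last example has $\kappa=0$. It shows that the exponent $1/2$ in Theorem 2(b) is sharp, and that beyond it the fault lies in the criterion itself.

**Example 3.** Let the $X_{ij}$ be i.i.d. from the equal mixture of $N(0,1/2)$ and $N(0,3/2)$. Independently, let the $Y_i$ be i.i.d., equal to $\pm f^{-1/2}$ with probability $f/2$ each and to zero otherwise.

**Theorem 3.** *For every $\delta\in(0,1)$ there is an $f\in(0,1)$ with the following property. In Example 3, if $\log p/\sqrt{n\log n}\to\infty$ and $\log p/n\to0$, then with probability tending to one:*

(a) *$\hat w_{k0}\le1/n$ at every step with $\mathbb Y_k\ne0$ and $(\mathbb Y_k^\top\mathbb Y)^2\ge\delta\|\mathbb Y_k\|^2\|\mathbb Y\|^2$, in particular at $k=1$;*

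(b) *every model with $\mathrm{RSS}_{\mathcal M}\ge\delta\|\mathbb Y\|^2$ can be strictly improved in* (2.1) *by adding one predictor.*

Thus any search that stops only when no addition improves (2.1) reports $R^2>1-\delta$ on pure noise.

## 4. Concluding Remarks

Overfitting is measured here by the RSS, as in Lan et al. (2018). We do not claim that SMA predicts badly above the threshold. Theorem 1(c) shows that its coefficients remain small over the stated horizon. Also, Theorem 1(a) gives $\hat w_{20}/\hat w_{10}\to_p1$. Their stopping rule, which monitors this ratio with a fixed tolerance, therefore halts at once even when the null weight is near zero.

The thresholds are asymptotic and concern independent predictors. Our description of the path above the threshold is limited to $\alpha<2/5$ and $k\le K_n$. We do not know whether either restriction is needed.

## Supplementary Materials

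### S1. Notation

Constants $c,C>0$ may change from line to line, and $n$ is large. In Sections S1–S5, put $L=\max(\log p,n^{1/4})\le n^\alpha$ with $\alpha<1/2$, and
$$z=\sqrt{2L},\quad \rho=z/\sqrt n,\quad \omega=z^2/\sqrt n,\quad A=z\omega=n\rho^3,\quad t=\log n .$$
This $\rho$ agrees with the earlier one when $\log p\ge n^{1/4}$. Note that $\omega t^2\to0$.

Let $u_j=\mathbb X_j/\|\mathbb X_j\|$, $r_j(v)=u_j^\top v$, and $v_k=\mathbb Y_k/\|\mathbb Y_k\|$. Let $\Pi_v$ be the projection onto $v^\perp$. With $m=n-2$, define
$$\phi(r)=-\tfrac m2\log(1-r^2),\quad \Phi(v)=\sum_je^{\phi(r_j(v))},\quad F=\log\Phi,\quad \pi_j(v)=\frac{e^{\phi(r_j(v))}}{\Phi(v)} .$$
The function $F$ is convex, $F\ge\log p$, and
$$\max_jr_j(v)^2\le2F(v)/m.\tag{S.1}$$

Consider one step, and write $v=v_k$, $v^+=v_{k+1}$, and $h=\Phi(v)/D_k\le1$. Since $\hat w_{kj}=h\pi_j/(1-r_j^2)$,
$$b:=\sum_j\hat w_{kj}r_ju_j=\frac hm\nabla F(v).$$
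Put $a=b^\top v$ and $e=\Pi_vb/(1-a)$. Then
$$v^+=\frac{v-e}{(1+\|e\|^2)^{1/2}},\qquad \frac{\|\mathbb Y_{k+1}\|^2}{\|\mathbb Y_k\|^2}=(1-a)^2(1+\|e\|^2).\tag{S.2}$$
Thus SMA is a gradient iteration for $F$ on the sphere. Log-sum-exp potentials are familiar in boosting; see Rudin, Schapire and Daubechies (2007).

### S2. The initial weights

**Lemma 1.** *Under* (A1) *and* (A2), *the following hold with probability tending to one.*

(a) *$\max_{j\ne l}|u_j^\top u_l|\le C\rho$ and $\Phi(v_1)\le pzt\,e^{\kappa A/6}$.*

(b) *If $\log p\ge n^{1/3}$, then $\Phi(v_1)=\{1+o(1)\}\sqrt n\,p\,\Omega_n$. Moreover, there is a probability vector $q$ such that, with $g=\sum_jq_j\phi'(r_j(v_1))u_j$,*
$$\mathrm{KL}(q\,\|\,\pi(v_1))\le\omega t^2,\qquad\|\Pi_{v_1}g\|\le CA,\qquad\sum_jq_j(u_j^\top x)^2\le\frac Cn\|x\|^2\quad(x\perp v_1).\tag{S.3}$$
*If also $\kappa A\to\infty$, then $\sum_jq_jr_j(v_1)^2=\{1+o(1)\}\rho^2$.*

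*Proof.* With probability tending to one, the entries $s_i$ of $v_1$ satisfy
$$\Big|\sum s_i\Big|\le t,\qquad\Big|\sqrt n\sum s_i^3-EY_1^3\Big|\le \frac t{\sqrt n},\qquad\sum s_i^4\le \frac Cn.\tag{S.4}$$
Condition on such a $v_1$. For a generic column $\xi$, put $T=\xi^\top v_1$, $V=\|\xi\|^2/n$, $u=\xi/\|\xi\|$, and $r=T/\sqrt{nV}$. We use exponential tilting and the method of mixtures (Robbins (1970)).

*Step 1: tilted laws.* Let $\psi$ be the cumulant generating function of $X_{11}$. For $|\lambda|\le2z$, let $P_\lambda$ be the law of $\xi$ tilted by $e^{\lambda T}$. Since $\max_i|\lambda s_i|\le C\sqrt\omega$, Taylor expansion and (S.4) give
$$M(\lambda):=\frac{\exp\{\sum_i\psi(\lambda s_i)-\lambda^2/2\}}{\sqrt{2\pi}}=\frac{\exp\{\pm\kappa\lambda^3/(6\sqrt n)+O(\omega)\}}{\sqrt{2\pi}},\tag{S.5}$$
with a fixed sign. Expanding $\psi'$ and $\psi''$ in the same way gives
$$\|E_\lambda\xi-\lambda v_1\|\le C\omega,\qquad E_\lambda V=1+o(n^{-1/2}).$$
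Under $P_\lambda$ the coordinates are independent and uniformly sub-Gaussian. Hence $\sqrt n(V-1)$ is uniformly sub-exponential, and
$$P_\lambda(|T-\lambda|>t)+P_\lambda(|V-1|>t/\sqrt n)\le Ce^{-ct^2}.\tag{S.6}$$

Put $\Lambda=\int_{-z}^zM(\lambda)\,d\lambda$. The cubic in (S.5) has derivative $O(\omega)$, so
$$M(\lambda)\le Ce^{\kappa A/6}\quad(|\lambda|\le z+2t),\qquad\Lambda\ge c\min(z,\omega^{-1})e^{\kappa A/6}.\tag{S.7}$$

*Step 2: mixtures.* Define $G_y=(2\pi)^{-1/2}\int_{-y}^ye^{\lambda T-\lambda^2/2}d\lambda$. Completing the square gives $G_y\le e^{T^2/2}$. It also gives $G_y\ge(1-2e^{-t^2/2})e^{T^2/2}$ when $|T|\le y-t$. For functions $H$ of $\xi$ that are nonnegative or bounded,
$$E(G_yH)=\int_{-y}^yM(\lambda)E_\lambda H\,d\lambda.\tag{S.8}$$

Let $B=\{|T|\le z+t,\ |V-1|\le1/2\}$. On $B$,
$$\phi(r)=T^2/2+O(z^2|V-1|+\omega).\tag{S.9}$$
Chernoff's bound with $\lambda=\pm z$ gives $pP(|T|>z+t)\le Ce^{-zt+CA}\to0$. Bernstein's inequality and a union bound then show that, with probability tending to one, all columns lie in $B$ and $\max_{j\ne l}|u_j^\top u_l|\le C\rho$.

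Since $z^2=o(\sqrt n)$, the expectation $E_\lambda e^{Cz^2|V-1|}$ is bounded. By (S.8), (S.9), and Cauchy–Schwarz, every event $B'\subset B$ satisfies
$$E\{e^{\phi(r)}1_{B'}\}\le C\int_{|\lambda|\le z+2t}M(\lambda)P_\lambda(B')^{1/2}d\lambda.\tag{S.10}$$
Taking $B'=B$ and using (S.7) and Markov's inequality proves (a).

*Step 3: the reference weights.* Now let $\log p\ge n^{1/3}$, so that $1/z\le\omega$. Define
$$B_i=\{|T|\le z-it,\ |V-1|\le t/\sqrt n\},\qquad G=G_{z-2t}1_{B_1},$$
and take $q_j$ proportional to $G(\mathbb X_j)$. By (S.6)–(S.8), $EG=\Lambda\{1+O(\omega t)\}\ge1$. Also, $G\le e^{(z-t)^2/2}\le pe^{-zt/2}$.

If $|H|\le n$ on $B_1$, the variance of $(pEG)^{-1}\sum_jG(\mathbb X_j)H(\mathbb X_j)$ is therefore at most $n^2e^{-zt/2}$. Apply Chebyshev's inequality to $H=1$, to $H=r^2$, and to all entries of $\phi'(r)u$ and $uu^\top$. With probability tending to one, all these averages are within $n^{-10}$ of their expectations.

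On $B_3$ we have $e^{\phi(r)}\le(1+C\omega t)G$, and everywhere $G\le(1+C\omega t)e^{\phi(r)}$. Apply (S.10) to $B\setminus B_3$, using (S.6) for $|\lambda|\le z-4t$ and (S.7) elsewhere. The resulting bound is $C\omega t\Lambda$. Hence
$$\Phi(v_1)=\{1+O_p(\omega t)\}\sum_jG(\mathbb X_j)=\{1+O_p(\omega t)\}p\Lambda .$$
By (S.5), $\Lambda\sim\sqrt n\,\Omega_n$. The same comparisons give $\max_j\log\{q_j/\pi_j(v_1)\}=O_p(\omega t)$, which proves the first bound in (S.3).

*Step 4: moments of $q$.* By Step 3 and (S.8), it suffices to bound moments under $P_\lambda$ for $|\lambda|\le z-2t$. For a unit vector $x\perp v_1$,
$$E_\lambda(\xi^\top x)^2\le C,\qquad |E_\lambda\xi^\top x|\le C\omega.$$
The first inequality gives the third bound in (S.3). On $B_1$,
$$\phi'(r)u=\frac{mT\xi}{nV(1-r^2)}=(\lambda+\zeta)\xi,\qquad|\zeta|\le|T-\lambda|+1 .$$
Cauchy–Schwarz and (S.6) give $|E_\lambda\{\phi'(r)u^\top x1_{B_1}\}|\le C(z\omega+1)\le CA$. This is the second bound.

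Finally, $E_\lambda(r^21_{B_1})=\lambda^2/n+o(\rho^2)$. If $\kappa A\to\infty$, then (S.5) shows that $|\lambda|/z\to1$ in probability under the mixing density proportional to $M$. This proves the last claim. ∎

### S3. One step of the algorithm

Put $x_j=z^2h\pi_j(v)$, and let $x_j^+$ be its value at the next step. The following lemma is deterministic and holds for any $N>0$.

**Lemma 2.** *Suppose $\max_{j\ne l}|u_j^\top u_l|\le C\rho$ and $F(v)\le2L$. Suppose $\pi(v)=\pi'+\pi''$, with nonnegative parts satisfying*
$$\sum_j\pi_j'(u_j^\top x)^2\le C\|x\|^2/n\quad(x\perp v),\qquad h\|\pi''\|_1\le\eta\le1,$$
*where $\gamma:=\omega+A\eta\to0$. There is a constant $c_0\in(0,1]$ for which the following hold.*

(a) *$\|e\|\le Ch\rho(n^{-1/2}+\|\pi''\|_1)$ and $F(v^+)\le F(v)+C(\omega+\gamma\|\pi''\|_1)$.*

(b) *If $\max_jx_j\le c_0$, then $F(v^+)\le F(v)-n\|e\|^2/2$.*

(c) *If $L=\log p$ and $D_{k+1}/D_k=1+o(1)$, then $1/x_j^+\ge\min(1/x_j+1/8,\,1/c_0)$ for every $j$.*

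*Proof.* By (S.1), $|r_j|\le2\rho$. Split $e=e'+e''$ according to $\pi'$ and $\pi''$. Cauchy–Schwarz gives $\|e'\|\le Ch\rho/\sqrt n$, and the triangle inequality gives $\|e''\|\le Ch\rho\|\pi''\|_1$.

Taking $x=\Pi_vu_j$ in the hypothesis shows that $\pi_j'\le C/n$. Also, $u_j^\top\Pi_vu_l=O(\rho)$ for $l\ne j$. Separating the $j$th term of $e''$ therefore gives
$$u_j^\top e=h\pi_jr_j+O(\rho/\sqrt n+\rho^2\eta)=h\pi_jr_j+O\{\gamma/(n\rho)\}.\tag{S.11}$$
The function $\phi$ is even and convex, $\phi(0)=0$, and $|\phi'|\le Cn\rho$ on $[-3\rho,3\rho]$. Hence
$$\phi(r_j(v^+))\le\phi(r_j(v-e))\le(1-h\pi_j)\phi(r_j)+C\gamma.\tag{S.12}$$

(a) The increment $\phi(r_j(v-e))-\phi(r_j)$ is at most both $C\gamma$ and $Cn\rho|u_j^\top e|$. Since $\|e\|\le C\rho$,
$$\frac{\Phi(v^+)}{\Phi(v)}-1\le C\gamma\|\pi''\|_1+Cn\rho\sum_j\pi_j'|u_j^\top e|\le C\gamma\|\pi''\|_1+C\omega .$$

(b) Here (S.11) gives $|u_j^\top e|\le C/(n\rho)$. Between $r_j$ and $r_j(v-e)$, the second derivative of $\exp\phi$ is thus at most $Cn^2\rho^2\exp\{\phi(r_j)\}$. Taylor's formula yields
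$$\frac{\Phi(v-e)}{\Phi(v)}\le1-\frac{m(1-a)}h\|e\|^2+Cn^2\rho^2\sum_j\pi_j(u_j^\top e)^2 .$$
The matrix $\sum_jh\pi_j''u_ju_j^\top$ has the same nonzero eigenvalues as $(h\pi_l''u_j^\top u_l)_{j,l}$. The absolute row sums of the latter are at most $c_0/z^2+C\rho\eta$. The last term of the display is therefore at most
$$C(n/h)(\rho^2+c_0+A\eta)\|e\|^2,$$
where $C$ does not depend on $c_0$. Choosing $c_0$ small and using $h\le1$ proves (b).

(c) If $\pi_j\ge1/n$, then $\phi(r_j)\ge L-t\ge z^2/4$. Otherwise $x_j\le\rho^2\le\gamma$. In both cases (S.12) gives
$$x_j^+\le x_j\exp(-x_j/4+C\gamma)D_k/D_{k+1}.$$
Thus $1/x_j^+\ge\{1-o(1)\}(1/x_j+1/4)$, which implies (c). ∎

Put $k_0=\lceil8/c_0\rceil$. As long as the hypotheses of (c) have held, every step after the first $k_0$ satisfies (b).

### S4. Proofs of Theorems 1 and 2

We work on the event of Lemma 1 and write $F_k=F(v_k)$. In particular,
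$$F_1\le L+C(A+t)=\{1+o(1)\}L.\tag{S.13}$$
All $o(1)$ terms below are uniform in $k$.

*Proof of Theorem 1.* Choose $\theta'\in(\theta,1-5\alpha/2)$ and put $\eta=n^{\theta'}\omega$. Then $A\ge1$ and $A\eta\le Cn^{\theta'+5\alpha/2-1}\le n^{-c}$.

*Step 1: comparison with $q$.* For a unit vector $v$, let $d=1-v^\top v_1$. Use the identity
$$\mathrm{KL}(q\,\|\,\pi(v))=F(v)-\sum_jq_j\{\phi(r_j(v))-\log q_j\}.$$
By convexity of $\phi$ and (S.3), this is at most $F(v)-F_1+\omega t^2-g^\top(v-v_1)$.

By (S.1) and (S.13), $g^\top v_1\le\{1+o(1)\}z^2$. Also, $\|\Pi_{v_1}g\|\sqrt{2d}\le C\omega(1+z^2d)$. Therefore
$$0\le\mathrm{KL}(q\,\|\,\pi(v))\le F(v)-F_1+2\omega t^2+\{1+o(1)\}z^2d.\tag{S.14}$$

*Step 2: induction.* Put $d_k=1-v_k^\top v_1$. We show that, for $k\le K_n+1$,
$$F_k-F_1\le\eta/8,\qquad z^2d_k\le\eta/8.\tag{S.15}$$
This is trivial for $k=1$. Suppose it holds up to some $k\le K_n$.

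For $i\le k$, (S.14) gives $|F_i-F_1|\le\eta$ and $\mathrm{KL}(q\,\|\,\pi(v_i))\le\eta/2$. By (S.1), $\max_jr_j(v_i)^2\le\{1+o(1)\}\rho^2$. It follows that $D_i=\{1+o(1)\}D_1$.

At step $i$, take $\pi'=\min(\pi,2q)$ and $\pi''=(\pi-2q)_+$. The inequality $y-1-\log y\ge(y-2)_+/2$ gives
$$\|\pi''\|_1\le2\,\mathrm{KL}(q\,\|\,\pi)\le\eta .$$
A unit vector $x\perp v_i$ has $(x^\top v_1)^2\le2d_i$. By (S.3),
$$\sum_j\pi_j'(u_j^\top x)^2\le C/n+C\rho^2d_i\le C/n.$$
Thus Lemma 2 applies at all steps $i\le k$, and its part (b) applies for $k_0<i\le k$. Consequently
$$F_{k+1}-F_1\le Ck_0(\omega+\gamma\eta)=o(\eta).$$
Summing the decreases in Lemma 2(b), and using $F\ge L$ and (S.13), we also obtain
$$z^2\sum_{i\le k}\|e_i\|^2\le Ck_0\omega^2+C\rho^2(A+t)\le C\omega.\tag{S.16}$$

It remains to bound $d_{k+1}$. By (S.2), $d_{i+1}\le d_i+e_i^\top v_1+\|e_i\|^2$. Convexity of $F$ gives
$$(1-a_i)e_i^\top v_1=b_i^\top(v_1-v_i)+a_id_i\le\frac{h_i}m(F_1-F_i)+a_id_i .$$
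Bound $F_1-F_i$ by (S.14), and use $a_i\le\{1+o(1)\}\rho^2$. This yields
$$d_{i+1}\le[1+\{2+o(1)\}\rho^2]d_i+3\omega t^2/n+\|e_i\|^2 .$$
Since $2\rho^2K_n\le\theta t$, iteration and (S.16) give $z^2d_{k+1}\le n^{\theta+o(1)}\omega=o(\eta)$. This closes the induction.

*Step 3: parts* (a) *and* (b). We have
$$\frac{1-\hat w_{k0}}{\hat w_{k0}}=\{1+O(\rho^2)\}\frac{\Phi(v_k)}N .$$
Since $|F_k-F_1|\le\eta$, Lemma 1(b) proves (a).

For (b), note that $\kappa A\to\infty$. Pinsker's inequality gives $\|\pi(v_k)-q\|_1\to0$. By (S.3) and (S.1),
$$\sum_jq_j\{r_j(v_k)-r_j(v_1)\}^2\le C\rho^2d_k=o(\rho^2).$$
Hence $\sum_j\pi_j(v_k)r_j(v_k)^2\sim\rho^2$. Together with the upper bound in Step 2, this gives $\hat\rho_{k(1)}^2\sim\rho^2$ and $a_k\sim h_k\rho^2$. Also, $h_k\sim1-\hat w_{k0}$, and Lemma 2(a) gives $\|e_k\|^2=o(h_k\rho^2)$. Now (b) follows from (S.2).

*Step 4: part* (c). Let $U=(u_1,\dots,u_p)$ and $\tilde\beta_j=\hat\beta^k_j\|\mathbb X_j\|/\|\mathbb Y\|$. Then
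$$\tilde\beta_j=\sum_{i\le k}\frac{\|\mathbb Y_i\|}{\|\mathbb Y\|}\hat w_{ij}r_j(v_i),\qquad U\tilde\beta=\frac{\mathbb Y-\mathbb Y_{k+1}}{\|\mathbb Y\|}.$$
The residual norms do not increase, because each update applies an average of orthogonal projections. Split $\tilde\beta=\beta'+\beta''$ according to $\pi'$ and $\pi''$. Then $|\beta_j'|\le Ctq_j/\rho$ and $\rho\|\beta''\|_1\le Ct\eta\to0$.

By (S.3), $q_j\le C/n$ and $\|\beta'\|+\|\Pi_{v_1}U\beta'\|\le Ct/z\to0$. Moreover, $\|\Pi_{v_1}U\tilde\beta\|\le\sqrt{2d_{k+1}}$ and $|v_1^\top U\beta''|\le2\rho\|\beta''\|_1$. Together these give $\|U\beta''\|\to0$.

With probability tending to one, $\|x\|/2\le\|Ux\|\le2\|x\|$ for all $x$ with at most $s=\lfloor cn/L\rfloor$ nonzero entries. This is the restricted isometry property of sub-Gaussian matrices (Vershynin (2012), Theorem 5.65), after normalizing the columns.

Order the entries of $\beta''$ by decreasing magnitude and cut them into blocks of size $s$. The norms of the blocks after the first sum to at most $\|\beta''\|_1/\sqrt s$. Hence
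$$\|\beta''\|\le2\|U\beta''\|+5\|\beta''\|_1/\sqrt s\to0.$$
Since $\|\mathbb X_j\|/\|\mathbb Y\|\to_p1$ uniformly in $j$, part (c) follows. ∎

*Proof of Theorem 2.* In case (a), put $\eta=C\rho te^{\kappa A/6}$. The identity
$$\kappa A/6=(L/\ell_n)^{3/2}\,t/3\tag{S.17}$$
and $\rho=(A/n)^{1/3}$ give $A=O(t)$ and $\eta\le n^{-c}$.

In case (b), the modified penalty gives $N\asymp\sqrt n\,pe^{\kappa A/6}$. Put $\eta=C\rho t$, so that $A\eta=C\omega^2t$. In both cases $\eta\to0$, $A\eta\to0$, and $3\Phi(v_1)/N\le\eta$ by Lemma 1(a).

We prove by induction that $F_k\le F_1+1$ for every $k$. Suppose this holds up to $k$. Then, for $i\le k$, we have $h_i\le\eta$, $1-\hat w_{i0}\le2\eta$, and $D_i=\{1+o(1)\}N$. Lemma 2 applies with $\pi'=0$.

If $L=\log p$, the first $k_0$ steps raise $F$ by at most $Ck_0\gamma=o(1)$ in total, and later steps do not raise it. If $L=n^{1/4}>\log p$, then $x_j\le z^2\eta=O(At)\to0$, so no step raises $F$. Thus $F_{k+1}\le F_1+1$, and $\sup_k(1-\hat w_{k0})\le2\eta$. ∎

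### S5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Choose $\alpha>1/3$ with $\theta<1-5\alpha/2$. By (S.7) and (S.17),
$$\Omega_n=n^{(\tau^{3/2}-1)/3+o(1)}.$$
Theorem 1(a) and (b) give
$$-\log\frac{\|\mathbb Y_{K_n+1}\|^2}{\|\mathbb Y\|^2}=\{1+o_p(1)\}\frac{\Omega_n}{1+\Omega_n}\,\theta\log n.$$
These facts and Theorems 1(a) and 2(a) prove (i) and (ii).

For (iii), the splitting used in Section S4 gives $\pi_j(v_1)\le2q_j+2\omega t^2\le n^{-1/6+o(1)}$. Hence $\max_j\hat w_{1j}/\hat w_{10}\le n^{-1/6+o(1)}\Omega_n$, which tends to zero if $\tau^{3/2}<3/2$. ∎

*Proof of Proposition 1.* Parts (i) and (ii) were deduced deterministically from Lemma 1, so it suffices to check that lemma.

In Example 1, its proof applies to the last $p-n$ columns, since $n/p$ is smaller than any power of $1/n$. Set $q_j=0$ for $j\le n$. Bernstein's inequality still gives the bound on $u_j^\top u_l$ for all pairs. It also gives $\max_{j\le n}r_j(v_1)^2\le Ct/n$. These columns therefore add only $n^{O(1)}$ to $\Phi(v_1)$, which is negligible.

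In Example 2, sample inner products divided by $n$ converge uniformly to their expectations. By induction on $k\le d$, the predictor with the $k$th largest absolute coefficient leads all other squared correlations at step $k$ by a fixed margin. Its weight is then $1-O(e^{-cn})$.

Thus $\mathbb Y_{d+1}$ is exponentially close to the residual $\tilde{\mathbb Y}$ from successive univariate regressions on those $d$ predictors. The vector $\tilde{\mathbb Y}$ equals $\varepsilon$ plus a combination of the signal columns with coefficients $O_p(n^{-1/2})$. It is independent of the other columns, and its direction satisfies (S.4) for the error law.

Its correlations with the signal columns are $O_p(n^{-1/2})$, so those columns can be treated as in Example 1. Finally, an exponentially small change of direction does not affect the estimates in Lemma 1. ∎

### S6. Proof of Theorem 3

Here $L=\log p$, $\rho^2=2L/n$, and $y^2=2L+3\log n$. Condition on $\mathbb Y$, and let $\mathcal I=\{i:Y_i\ne0\}$. With probability tending to one, $0<|\mathcal I|\le2fn$. Let $\mathcal V$ be the set of unit vectors $v=(s_i)$ with $\sum_{i\in\mathcal I}s_i^2\ge\delta$.

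It suffices to show that, with probability tending to one,
$$\max_j u_j^\top v\ge y/\sqrt n\qquad\text{for all }v\in\mathcal V.\tag{S.18}$$
Indeed, every unit $v$ with $(v^\top\mathbb Y)^2\ge\delta\|\mathbb Y\|^2$ belongs to $\mathcal V$. For such a residual direction, (S.18) gives a term $(1-r_j^2)^{-n/2}\ge n^{3/2}p$, which proves (a). The direction of a least squares residual satisfies $(v^\top\mathbb Y)^2=\mathrm{RSS}_{\mathcal M}$. Adding predictor $j$ changes (2.1) by at most $-y^2+\log n+2L<0$, which proves (b).

*Step 1: a favorable set of scales.* Fix $v\in\mathcal V$. A generic column $\xi$ is conditionally $N(0,\Gamma)$, where $\Gamma=\mathrm{diag}(1+\sigma_i/2)$ and the $\sigma_i$ are independent fair signs.

Let $Q$ be the product law that gives $\sigma_i$ mean $\mu=b_0\rho^2$ for $i\in\mathcal I$ and leaves the other signs fair. The constant $b_0$ is chosen below. Then $\mathrm{KL}(Q\,\|\,P)\le2fn\mu^2$. Consider the event
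$$\mathcal E=\{v^\top\Gamma v\ge1+\delta\mu/2,\ \ \mathrm{tr}\,\Gamma\le n+fn\mu+3\sqrt n\}.$$

By Hölder's inequality, a centered variable $Z$ satisfies $P(Z\ge0)\ge(EZ^2)^2/(4EZ^4)$. Under $Q$, the variable $v^\top\Gamma v$ has kurtosis at most 3 and mean at least $1+\delta\mu/2$. So the first requirement in $\mathcal E$ has $Q$-probability at least $1/12$. By Chebyshev's inequality, the second fails with $Q$-probability at most $1/36$. Hence $Q(\mathcal E)\ge1/24$.

The entropy inequality $Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(Q\,\|\,P)+\log2$ now gives
$$P(\mathcal E)\ge c\exp(-96fb_0^2L\rho^2).$$

*Step 2: a large correlation.* Fix $\Gamma\in\mathcal E$ and put $T=\xi^\top v$. Given $T$, the vector $\xi$ is Gaussian with mean $T\Gamma v/(v^\top\Gamma v)$ and covariance at most $\Gamma$.

For $|T|\le2y$, the conditional mean of $\|\xi\|^2$ is at most $\mathrm{tr}\,\Gamma+9y^2$, and its conditional variance is at most $Cn$. Since $n^{-1/2}=o(\rho^2)$, with conditional probability at least $1/2$ we have
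$$\|\xi\|^2/n\le\bar V:=1+f\mu+C_1\rho^2,$$
where $C_1$ is an absolute constant.

Choose $b_0=2(C_1+5)/\delta$ and $f=1/(96b_0^2)$. Then $\bar V/(v^\top\Gamma v)\le1-3\rho^2$ for large $n$. Integrating the normal density of $T$ over $[y\bar V^{1/2},\,y\bar V^{1/2}+1/y]$ gives
$$P\Big(\frac{\xi^\top v}{\|\xi\|}\ge\frac y{\sqrt n}\Big)\ge\frac cy\exp\Big\{-\frac{y^2}2(1-3\rho^2)-L\rho^2\Big\}\ge\frac{n^3}p .$$
The last inequality uses $L\rho^2/\log n\to\infty$. The bound is uniform in $v\in\mathcal V$.

*Step 3: all directions at once.* We use the $\epsilon$-net bound of Blumer et al. (1989). For half-spaces in $\mathbb R^n$ and $\epsilon p\ge8$, the probability that $p$ i.i.d. points miss some half-space of probability at least $\epsilon$ is at most $2(2p+1)^{n+1}2^{-\epsilon p/2}$.

Apply this to $u_1,\dots,u_p$ with $\epsilon=n^3/p$. The bound tends to zero because $L=o(n)$, which proves (S.18). ∎
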